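# Nearly Optimal Decentralized Online Convex Optimization on Every Interval of Every Changing Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization (D-OCO) when the network is itself part of the changing environment. The $n$ learners communicate over an arbitrary sequence of $T$ directed graphs, with no connectivity assumption. The graphs and the convex Lipschitz losses are chosen by an oblivious adversary. For every such graph sequence, we determine the minimax regret of each learner, on each interval and for each path-length budget, up to polylogarithmic factors in $nT$. We then give one randomized algorithm that knows nothing about the graphs and sends messages of $O(d\log^4(nT))$ numbers in dimension $d$. With high probability, on all intervals and for all budgets at once, the regret of its worst learner and its average regret over learners are optimal up to polylogarithmic factors. This holds even against algorithms that are told the graphs, the interval and the budget, and that send unlimited messages. Our learners need identifiers, the values of $n$ and $T$, a shared random seed, and access to their own past losses.

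**Keywords:** Online Convex Optimization, Decentralized Optimization, Adaptive Regret, Dynamic Regret, Time-Varying Networks

## 1. Introduction

In decentralized online convex optimization (D-OCO), $n$ learners try to minimize a loss that none of them sees in full. In round $t\in[T]$, learner $i$ picks $\mathbf x_i(t)$ from a convex set $\mathcal K\subseteq\mathbb R^d$, receives a convex function $f_{t,i}$, and sends one message to its neighbors. It is charged $f_t(\mathbf x_i(t))$, where $f_t=\sum_j f_{t,j}$. For an interval $I=[s,q]$ and a budget $P\ge0$, define

$$\mathrm{DR}_i(I,P)=\sum_{t\in I}f_t(\mathbf x_i(t))-\min\Big\{\sum_{t\in I}f_t(\mathbf u(t)):\ \mathbf u(t)\in\mathcal K,\ \sum_{t=s+1}^{q}\|\mathbf u(t)-\mathbf u(t-1)\|\le P\Big\}.$$

Taking $P=0$ and all intervals of length $\tau$ gives adaptive regret (Daniely et al., 2015). Taking $I=[T]$ gives dynamic regret (Zinkevich, 2003).

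Wan (2025) bounds these two metrics by $\tilde O(n\rho^{-1/4}\sqrt\tau)$ and $\tilde O(n\rho^{-1/4}\sqrt{T(1+P)})$ through a reduction to delayed feedback. Here $\rho$ is the spectral gap of a gossip matrix, and throughout this paper $\tilde O$ hides polylogarithmic factors in $nT$. In that result the losses may change but the network may not. It must be fixed and connected, its gap must be known, and the bounds are shown to be tight only for the worst networks. Yet links and machines fail and recover. This raises the question of whether learners can do, on each interval, as well as the network of that interval permits.

We give a positive answer for the worst learner and the average learner, without any condition on the network. A *dyadic block* is an interval $(a2^r,(a+1)2^r]$ with integers $a,r\ge0$. Let $\varepsilon_i(B)$ be the fraction of learners from which no chain of messages can reach $i$ within the block $B$. Let $D$ be the diameter of $\mathcal K$, and set

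$$Q_i(I)=|I|+\sum_{\text{dyadic }B\subseteq I}|B|^2\varepsilon_i(B)^2,\qquad \Psi_i(I,P)=\max\sum_{z}\sqrt{Q_i(I_z)},\tag{1}$$

where the maximum is over partitions of $I$ into at most $1+\lfloor P/D\rfloor$ intervals $I_z$. We prove two results.

* For every graph sequence, the minimax regret of learner $i$ with unlimited messages is $\tilde\Theta(n\Psi_i(I,P))$.
* One algorithm with messages of size $\tilde O(d)$ has regret $\tilde O\big(n\Psi_i(I,P)+\sum_j\Psi_j(I,P)\big)$, simultaneously for all $i$, $I$ and $P$.

Nothing outside $I$ enters these bounds, so even a very long outage leaves no trace after it ends. Table 1 lists some consequences.

**Table 1:** Regret of our algorithm on an interval $I$ of length $\tau$, for $P=0$. The network outside $I$ is arbitrary, and the same algorithm is used in every row.

| Network during $I$ | Regret |
|---|---|
| Arbitrary | $\tilde O(n\max_i\sqrt{Q_i(I)})$, tight for every sequence |
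| Fixed, with spectral gap $\rho$ | $\tilde O(n\rho^{-1/4}\sqrt\tau)$ |
| All pairs connected within any $L$ rounds | $\tilde O(n\sqrt{L\tau})$ |
| Only $(1-\delta)n$ learners so connected | $\tilde O(n\sqrt{L\tau}+\delta n\tau)$ for those learners |

There are three obstacles. First, any fixed coordinator may be cut off, so we let a random committee simulate a server. Second, the server cannot collect all late gradients through short messages, and delay bounds of the usual form pay for $\varepsilon_i(B)$ instead of its square. We merge unanswered requests along a tree and use a proximal update with an anchor at every time scale. Third, the server may never learn how stale a learner's view is. Each learner therefore decides for itself how far to trust the server's fast iterates.

## 2. Related Work

### 2.1. Online Convex Optimization (OCO) with Delays

Weinberger and Ordentlich (2002) and Joulani et al. (2013) reduce delayed feedback to immediate feedback. Quanrud and Khashabi (2015) bound the regret by the square root of the total delay, and Hsieh et al. (2022) give multi-agent versions. For changing environments, the strongest result we know is by Jacobsen et al. (2026). It bounds the dynamic regret of one learner on every interval through the total delay within that interval, plus boundary terms. Gatmiry and Schneider (2024) give bounds tailored to a known feedback pattern, for the static regret of one learner with expert advice. Ryabchenko et al. (2026) use importance weights when only a few pending rounds can be tracked, which is the closest precedent for our sampling of requests.

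### 2.2. Decentralized Online Convex Optimization (D-OCO)

For a fixed gossip matrix, nearly optimal static regret is due to Wan et al. (2024). Later work treats changing losses (Wan, 2025), unknown feedback delays (Qiu et al., 2026) and limited communication (Yang et al., 2026). Analyses for time-varying graphs, such as Hosseini et al. (2014) and Akbari et al. (2017), impose a connectivity condition over the whole horizon.

We follow Wan (2025) in reducing D-OCO to a centralized problem with late feedback, and we borrow several other tools. Communication by broadcast over changing graphs follows Kuhn et al. (1 message per round; 2010). Our agreement protocol uses threshold clocks and random priorities in the manner of Ford et al. (2020), and is analyzed by min-wise hashing (Broder, 1997). The request tree is that of Fenwick (1994). Doubling a small stake in phases comes from Even-Dar et al. (2008). Stacking nearly lossless combiners across time scales comes from Kapralov and Panigrahy (2011) and Daniely and Mansour (2019).

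## 3. Main Results

We state the assumptions, reduce D-OCO to a centralized problem that we call polled OCO, and solve that problem. The guarantees for D-OCO then follow. Proofs are in the appendices.

### 3.1. Assumptions

**Assumption 1** *Each $f_{t,j}$ is convex and $G$-Lipschitz on $\mathcal K$. From round $t$ on, learner $j$ can compute its value, and a subgradient of norm at most $G$, at any point of $\mathcal K$.*

**Assumption 2** *The set $\mathcal K$ is compact and convex, contains $\mathbf 0$, and has Euclidean diameter $D>0$.*

**Assumption 3** *After receiving its loss in round $t$, each learner broadcasts one message. It is delivered along a directed graph $\mathcal G_t$ that contains all self-loops. The graphs and losses are fixed before the game.*

**Assumption 4** *Each learner knows its index, the current round, $n$, $T\ge2$, $G$ and $D$. The learners share a random seed.*

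We say that $j$ *reaches* $i$ in $B=[a,b]$ if some walk from $j$ to $i$ uses one edge of each of $\mathcal G_a,\dots,\mathcal G_b$, in this order. Thus $\varepsilon_i(B)$ is the fraction of learners that do not reach $i$ in $B$. Let $\bar\varepsilon(B)=\frac1n\sum_i\varepsilon_i(B)$, and define $\bar Q(I)$ as in (1) with $\bar\varepsilon$ in place of $\varepsilon_i$.

Put $\kappa=\lceil\log_2T\rceil$ and $\lambda=1+\lceil\log_2(nT)\rceil$. The notation $O(\cdot)$ hides absolute constants only. In the algorithms and their analysis, we rescale so that $G=D=1$ and shift so that $f_{t,j}(\mathbf 0)=0$. Then $|f_{t,j}|\le1$. We write $F_t=f_t/n$.

### 3.2. Our Reduction from D-OCO to Polled OCO

For an integer $a\ge1$, let its *size* $h(a)$ be the largest power of two dividing $a$. Define

$$a^+=a+h(a),\qquad B_a=(a-h(a),a],\qquad W_a=(a,a^+].$$

Both $B_a$ and $W_a$ are dyadic blocks. We call $c$ a *child* of $a$ if $c^+=a$. The block $B_a$ is the disjoint union of $\{a\}$ and the blocks $B_c$ of the children of $a$, and it contains their windows $W_c$.

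In **polled OCO**, a server processes the rounds in order. In round $a$ it opens *request $a$*, which asks one learner to evaluate one of its losses from rounds up to $a$. It closes this request in round $a^+$, with or without an answer. At most one request of each size is open at any time, hence at most $\lambda$ in total.

The environment is a *schedule*, fixed independently of the server's coins. It consists of:

* the last round $T^*\le T$ that the server processes;
* sets $\mathcal N_a\subseteq[n]$, such that request $a$ is unanswered exactly when its addressee lies in $\mathcal N_a$;
* nondecreasing *stamps* $\sigma_i(t)\le\min\{t-1,T^*\}$, such that learner $i$ sees the server's state after round $\sigma_i(t)$ before choosing $\mathbf x_i(t)$.

Let $p_a=|\mathcal N_a|/n$, with $p_a=0$ if $a^+>T^*$. Let $\Delta_i(t)=t-\sigma_i(t)$ be the *age* of learner $i$'s view. For $I=[s,q]$, the difficulty of a schedule is measured by

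$$U(I)=\sum_{a:\,W_a\subseteq I}h(a)^2p_a^2,\qquad A_i(I)=\sum_{t\in I}\min\{\Delta_i(t),\,t-s+1\}.$$

To simulate a server, the seed assigns each of $M$ *seats* to an independent uniform learner. It also provides independent uniform permutations $\pi_0,\pi_1,\dots$ of the seats and, separately, the server's coins for each round.

Each seat has a *record* $(b,S,S')$, made of a *ballot* $b$, a *committed* server state $S$ and a *candidate* state $S'$. The stamp of a state is the last round it has processed. Initially all ballots are $0$ and all states are the initial state. Every learner keeps a table with one record per seat. Both $M$ and the period $N$ below are sufficiently large constant multiples of $\lambda$.

> **Algorithm 1** Simulating the server (learner $i$, end of round $t$)
>
> 1. Broadcast the table and all stored answers. Collect the answers received, and for each seat keep the known record with the largest ballot. Let $b$ be the largest ballot in the table.
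> 2. If $i$ holds a seat and at least $2M/3$ records have ballot $b$, call their seats a *quorum*. Take the record $(b,S,S')$ of the quorum's first seat under $\pi_b$, and *promote* it:
>    * to $(b+1,S,S')$ if $N\nmid b+1$;
>    * to $(b+1,S',S'')$ if $N\mid b+1$, where $S''$ is obtained by running the server from $S'$ through round $t$ with the answers at hand.
> 3. If a record was promoted, all seats of $i$ copy it. Otherwise, each seat of $i$ with ballot below $b$ copies the ballot-$b$ record of smallest seat index.
> 4. Let $S$ be the committed state of a record with the largest ballot in the table. This is the state that $i$ sees in round $t+1$. Answer the requests that are open in $S$ and addressed to $i$. Store at most one answer for each request open in $S$, and discard all other answers.

**Theorem 1** *Under Assumptions 3 and 4, the following holds with probability at least $1-1/(2nT)$ over the seats and permutations. Algorithm 1 simulates any server under a schedule that depends only on the graphs, seats and permutations. For all $i$ and $I$, this schedule satisfies*

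$$U(I)=O(\lambda^3)\,\bar Q(I),\qquad A_i(I)=O(\lambda^3)\big(Q_i(I)+\bar Q(I)\big).$$

### 3.3. An Algorithm for Polled OCO

The server runs one expert for each *level* $k=0,\dots,\kappa$, with step size $1/V_k$, where $V_k=2^k$. Expert $k$ must compete with fixed decisions and also with the slower experts $l>k$. Its variable $\omega^k_t$ therefore lies in

$$\Omega_k=\operatorname{conv}\big(\{(\mathbf u,\mathbf 0):\mathbf u\in\mathcal K\}\cup\{(\mathbf 0,\mathbf e_l):k<l\le\kappa\}\big),$$

where the $\mathbf e_l$ are standard basis vectors, and $\omega_0^k=\mathbf 0$. Its decision is

$$\mathbf y^k(t)=L^k_t\omega^k_t\in\mathcal K,\qquad\text{where } L^k_t(\mathbf z,\boldsymbol\nu)=\mathbf z+\sum_{l>k}\nu_l\,\mathbf y^l(t).\tag{2}$$

The set $\Omega_k$ has diameter at most $2$, and the linear map $L_t^k$ has norm at most $\sqrt\lambda$.

Request $c$ has a weight $w_c$ and a *label* $(r,j)$ with $r\in B_c$. It asks learner $j$ for the values and subgradients of $f_{r,j}$ at $\mathbf y^0(r),\dots,\mathbf y^\kappa(r)$. From an answer the server obtains $\gamma^k_c=(L_r^k)^\top\nabla f_{r,j}(\mathbf y^k(r))$, which has norm at most $\sqrt\lambda$. The server also keeps loss estimates $\Lambda_{k,l}$ and counters $C_k$, all initially zero. We write $\Lambda_{k,l}(t)$ and $C_k(t)$ for their values after round $t$.

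> **Algorithm 2** The server (round $t$)
>
> 1. Close the children of $t$. Let $\mathcal A_t^k$ be the set of answered children $c$ with $w_c\le V_k$.
> 2. For each $k$, put $\mathbf g_t^k=\sum_{c\in\mathcal A_t^k}w_c\gamma_c^k$ and
> $$\omega_t^k=\operatorname*{argmin}_{\omega\in\Omega_k}\ \frac{\langle\mathbf g_t^k,\omega\rangle}{V_k}+\frac12\sum_{r\ge0:\ 2^r\mid t}\|\omega-\omega^k_{t-2^r}\|^2.\tag{3}$$
> Compute $\mathbf y^\kappa(t),\dots,\mathbf y^0(t)$ from (2).
> 3. For all $k,l$ and each $c\in\mathcal A^k_t$ with label $(r,j)$, add $w_cf_{r,j}(\mathbf y^l(r))$ to $\Lambda_{k,l}$.
> 4. Let $w_t$ be $1$ plus the total weight of the unanswered children. Add $\min\{w_t,V_k\}^2$ to each $C_k$.
> 5. Open request $t$. It inherits the label of an unanswered child $c$ with probability $w_c/w_t$. With the remaining probability $1/w_t$, its label is $(t,j)$ for a uniform $j\in[n]$.

The anchors in (3) produce a negative movement term at every time scale, and these terms pay for late answers. Only the iterate at the latest multiple of each $2^r$ must be stored. A state thus has $O(\lambda^2(d+\lambda))$ entries, and a message of Algorithm 1 has $O(d\lambda^4)$.

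Each learner mixes the experts using *stakes* $\beta_k(t)\in(0,1]$, with $\beta_\kappa\equiv1$. For $-1\le k<l\le\kappa$, define

$$\theta_{k,l}(t)=\beta_l(t)\prod_{k<l'<l}(1-\beta_{l'}(t)),$$

so that $\theta_{k,\cdot}(t)$ is a probability vector on the levels above $k$. For $k\ge0$, the learner's estimate of the loss of expert $l$ in round $t$ is

$$\hat\ell_{k,l}(t)=\Lambda_{k,l}(\sigma_i(t+1))-\Lambda_{k,l}(\sigma_i(t)).$$

The learner divides time into *epochs* separately for each level. A level-$k$ epoch that began in round $s$ continues into round $t>s$ if

$$C_k(\sigma_i(t))-C_k(\sigma_i(s))<V_k^2,\qquad\sum_{r=s}^t\Delta_i(r)\le V_k^2,\qquad\max_{s\le r\le t}\Delta_i(r)\le V_k.\tag{4}$$

Otherwise a new epoch begins in round $t$. Let $Z_k=c_0\lambda^5V_k$ for a sufficiently large absolute constant $c_0$.

> **Algorithm 3** The decision (learner $i$, round $t$)
>
> 1. Starting from the state with stamp $\sigma_i(t)$, run (3) through round $t$ with zero gradients. Apply (2) to obtain points $\tilde{\mathbf y}^k(t)$.
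> 2. For each $k<\kappa$:
>    * If a level-$k$ epoch begins, set $\beta_k=2^{-\kappa}$ and set the *score* of level $k$ to zero.
>    * Otherwise, add $\sum_{l>k}\theta_{k,l}(t-1)\hat\ell_{k,l}(t-1)-\hat\ell_{k,k}(t-1)$ to the score. If the score is at least $3Z_k$ and $\beta_k<1$, double $\beta_k$ and set the score to zero.
> 3. Play $\mathbf x_i(t)=\sum_l\theta_{-1,l}(t)\,\tilde{\mathbf y}^l(t)$.

**Theorem 2** *Under Assumptions 1 and 2, fix the losses and a schedule. With probability at least $1-1/(2nT)$, Algorithms 2 and 3 ensure, for all $i$ and $I$,*

$$\mathrm{DR}_i(I,D)=O(\lambda^7)\,nGD\sqrt{A_i(I)+\lambda^5\big(|I|+U(I)\big)}.$$

### 3.4. Theoretical Guarantees on Adaptive Regret and Dynamic Regret of D-OCO

Combining the two stages gives the upper bound.

**Theorem 3** *Under Assumptions 1–4, Algorithms 1–3 use messages of $O(d\lambda^4)$ numbers. With probability at least $1-1/(nT)$, for all $i$, $I$ and $P\ge0$, they ensure*

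$$\mathrm{DR}_i(I,D)=O(\lambda^{11})\,nGD\sqrt{Q_i(I)+\bar Q(I)},$$

$$\mathrm{DR}_i(I,P)=O(\lambda^{11})\,nGD\Big(\Psi_i(I,P)+\frac1n\sum_j\Psi_j(I,P)\Big).$$

For the lower bound, fix the graphs and $\mathcal K$. Let $R_i^*(I,P)$ be the infimum over randomized algorithms of the supremum of $\mathbb E[\mathrm{DR}_i(I,P)]$ over losses satisfying Assumption 1. Here the algorithm may depend on the graphs, $i$, $I$ and $P$, and its messages may contain entire loss functions.

**Theorem 4** *For every graph sequence, every $\mathcal K$ satisfying Assumption 2, and all $i$, $I$ and $P\ge0$,*

$$\frac{nGD\,\Psi_i(I,P)}{\sqrt{8(\kappa+2)}}\le R_i^*(I,P)\le O(\lambda^{10})\,nGD\,\Psi_i(I,P).$$

Substituting the lower bound into Theorem 3 yields our main conclusion.

**Corollary 1** *Under Assumptions 1–4, with probability at least $1-1/(nT)$, Algorithms 1–3 satisfy, for all $I$ and $P\ge0$,*

$$\max_i\mathrm{DR}_i(I,P)=O(\lambda^{12})\max_iR_i^*(I,P),\qquad\sum_i\mathrm{DR}_i(I,P)=O(\lambda^{12})\sum_iR_i^*(I,P).$$

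**Remark 1** Suppose all learners reach each other in every $L$ consecutive rounds of $I$. Only blocks shorter than $L$ contribute to (1), so $Q_i(I)\le3L|I|$. Since $Q_i$ is superadditive, the regret is $\tilde O(nGD\sqrt{L|I|(1+P/D)})$.

A fixed graph has $L=O(\rho^{-1/2}\log(2n))$, because accelerated gossip gives a polynomial of that degree in the gossip matrix whose entries are all positive. This recovers both convex bounds of Wan (2025) up to logarithms, without knowledge of $\rho$.

If only $(1-\delta)n$ learners are connected in this way, longer blocks have $\bar\varepsilon\le2\delta$, and $\varepsilon_i\le\delta$ for those learners. This gives the last row of Table 1.

**Remark 2** The square in (1) can matter polynomially. Let $L\ge4$ be a power of four with $\sqrt L$ dividing $n$. Start from the complete graph. In each dyadic block of length $L$, drop the outgoing messages of $n/\sqrt L$ learners, using disjoint sets in consecutive blocks. Then $Q_i(I)\le3|I|$, and our regret is $\tilde O(n\sqrt\tau)$. The average delay is of order $\sqrt L$, so bounds through the total delay give only $nL^{1/4}\sqrt\tau$.

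**Remark 3** Our results have costs that the algorithm of Wan (2025) does not. That algorithm is deterministic, uses only gossip steps and one gradient per round, has smaller logarithmic factors, and exploits strong convexity. We forward general messages, evaluate past losses at requested points, and need an oblivious adversary. Also, with short messages we do not claim optimality for an individual learner whose $\Psi_i$ is far below the average.

## 4. Conclusion

For convex Lipschitz losses and an oblivious adversary, the quantities in (1) determine the adaptive and dynamic regret of D-OCO on every sequence of directed graphs, up to polylogarithmic factors. One algorithm with short messages attains these rates for the worst and the average learner, with no knowledge of the graphs. We leave open the analogous characterization for curved losses, and the case of networks that react to the learners' coins.

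## Appendix A. Proof of Theorem 1

**The seats are representative.** For each dyadic $B\subseteq[T]$ and each $j$, consider three sets: the learners that reach $j$ in $B$, the learners that $j$ reaches in $B$, and $\{i:\varepsilon_i(B)\le1/12\}$. These are at most $6nT$ sets, all fixed in advance. By Hoeffding's inequality, with probability at least $1-1/(4nT)$, each set's share of the seats is within $1/12$ of its share of the learners.

**Committed states agree.** A seat has at most one record with a given ballot, and ballots never exceed $T$. Given the graphs and seats, all ballots, quorums and sources of copies are determined. They do not depend on the permutations or the states.

Every record with ballot $b+1$ descends, through copies and one promotion, from a record with ballot $b$. Trace two records with ballot $(z+1)N$ backwards. Given the permutations of index above $b$, their ancestors with ballot $b+1$ come from two fixed quorums. These share at least $M/3$ seats, so they have the same first seat under $\pi_b$ with probability at least $1/3$. The two records therefore have the same ancestor with ballot $zN$, except with probability $(2/3)^N$. A union bound over at most $TM^2$ pairs makes this hold for all pairs with probability at least $1-1/(4nT)$.

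Assume both events from now on. All records with ballots in $[zN,(z+1)N)$ then have the same committed state $S_z$. For $z\ge1$, the state $S_{z+1}$ was computed from $S_z$ by one promotion to ballot $zN$, which we call *winning*. The committed states thus form a single run of the server, and we let $T^*$ be their largest stamp.

The stamps and the winning promotions do not depend on the server's coins. Whether the winning promotion that closes a request holds its answer depends only on the addressee. Hence the run follows a schedule.

**Progress.** Let $b^*(t)$ be the largest $b$ such that at least $2M/3$ seats have ballot at least $b$ after round $t$. By step 2, no ballot exceeds $b^*(t)+1$ at that time.

Call a dyadic block $B$ *live* if $\bar\varepsilon(B)\le1/144$. Call a seat *informed* in $B$ if its holder $i$ has $\varepsilon_i(B)\le1/12$. By Markov's inequality and representativeness, at least $5M/6$ seats are informed in a live block. The holder of each is reached by the holders of at least $5M/6$ seats.

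Suppose $b^*=b$ before two consecutive live blocks. Each seat informed in the first block hears a ballot at least $b$, and so ends that block with ballot at least $b$. Each seat informed in the second block then hears ballots at least $b$ from at least $2M/3$ seats. By copying or promotion, it ends with ballot at least $b+1$. So $b^*$ grows by at least one over any two consecutive live blocks.

Let $N'$ be the smallest power of two with $N'\ge6N+9$. Split each dyadic block $W$ of length at least $N'$ into equal blocks $W^1,\dots,W^{N'}$. Put $e(W)=\sum_r\bar\varepsilon(W^r)$ and $e_i(W)=\sum_r\varepsilon_i(W^r)$.

**Lemma 1** *Let $W=(a,a']\subseteq[T]$ be dyadic, with $|W|\ge N'$ and $e(W)\le1/144$.*

*(i) Every learner $i$ with $\varepsilon_i(W^{4N+3})\le1/12$ knows a committed state with stamp above $a$ by the end of $W^{4N+3}$.*

*(ii) If $W=W_a$, then $p_a\le12\,e(W)$.*

The proof is in Appendix B.

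**Bounding $U$.** By Lemma 1, $p_a\le144\,e(W_a)$ whenever $h(a)\ge N'$; the inequality is trivial if $e(W_a)>1/144$. By Cauchy–Schwarz,

$$|W|^2e(W)^2\le N'^3\sum_r|W^r|^2\bar\varepsilon(W^r)^2,\tag{5}$$

and likewise for $e_i$. Each dyadic block is a part $W^r$ of at most one $W$. Requests of size below $N'$ contribute at most $N'^2|I|$. Summing gives $U(I)=O(\lambda^3)\bar Q(I)$.

**Bounding $A_i$.** Let $t\in I=[s,q]$, and suppose $m=\min\{\Delta_i(t),t-s+1\}\ge4N'$. The interval $(t-m,t-1]\subseteq I$ contains a dyadic block $W=(a,a']$ with $|W|>m/4$. Since $\sigma_i(t)\le t-m\le a$, Lemma 1(i) forces $e(W)>1/144$ or $e_i(W)>1/12$. Call such a block *bad*.

A bad block $W$ is chosen by at most $4|W|$ rounds, each with $m<4|W|$. Therefore

$$A_i(I)\le4N'|I|+16\sum_{\text{bad }W\subseteq I}|W|^2.$$

Bad blocks satisfy $1\le144^2(e(W)^2+e_i(W)^2)$, so (5) completes the proof. ∎

## Appendix B. Proof of Lemma 1

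All the blocks $W^r$ are live.

**(i)** After $W^{4N+2}$ we have $b^*\ge b^*(a)+2N+1$. In the next block, learner $i$ is reached by the holders of at least $5M/6$ seats. So it obtains a record with ballot $b\ge b^*(a)+2N+1$. The committed state of that record was computed by a promotion to ballot

$$N(\lfloor b/N\rfloor-1)\ge b-2N+1\ge b^*(a)+2.$$

No such ballot existed by the end of round $a$, so the stamp exceeds $a$.

**(ii)** We may assume $a^+\le T^*$. Suppose the addressee $j$ has $\varepsilon_j(W^{4N+3})\le1/12$ and reaches at least $11/12$ of the learners in $W^{4N+4}$. By Markov's inequality, this excludes at most a fraction $12e(W)$ of the learners. We show that the request is answered.

Every state that exists before round $a^+$ has stamp below $a^+$. By (i), learner $j$ thus sees request $a$ open and answers it by the end of $W^{4N+3}$. An answer always travels with a committed state whose stamp is at least $a$. So it is discarded only by a learner who knows a committed stamp of at least $a^+$. Hence, at the end $t_0$ of $W^{4N+4}$, the holders of at least $5M/6$ seats store the answer.

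The next $2N+4$ blocks end before round $a^+$, so $b^*(a^+-1)\ge b^*(t_0)+N+2$. Let the winning promotion that closes request $a$ be to ballot $b$. It takes place in round $a^+$ or later, and every record with ballot at least $b+N$ descends from it. Thus $b+N>b^*(a^+-1)$, which gives $b-1>b^*(t_0)+1$.

All records in its quorum were therefore created after round $t_0$. At least one belongs to a seat whose holder stored the answer in round $t_0$. Follow the route from that holder, starting in round $t_0$, along which this record reached the promoter. The largest known ballot never decreases along a route, and it equals $b-1$ at the promoter. So every committed state known along the route has stamp below $a^+$. The answer is never discarded, and the promoter holds it. ∎

## Appendix C. Proof of Theorem 2

All server quantities below refer to rounds up to $T^*$. We use three lemmas, proved in Appendices D–F.

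**Lemma 2** *With probability at least $1-1/(4nT)$, every interval $I$ satisfies $\sum_{a:B_a\subseteq I}w_a^2=O(\lambda^5)(|I|+U(I))$.*

Call an interval $H=(s,q]$ *$k$-calm* if $C_k(q)-C_k(s)<V_k^2$. Equivalently, $\sum_{a\in H}w_a^2<V_k^2$.

**Lemma 3** *With probability at least $1-1/(4nT)$, the following holds for every $k$ and every $k$-calm $H=(s,q]$.*

*(i) For all $l$, $\big|\sum_{t\in H}F_t(\mathbf y^l(t))-\Lambda_{k,l}(q)+\Lambda_{k,l}(s)\big|=O(\lambda V_k)$.*

*(ii) If $\mathbf u=\mathbf y^l$ for some $l>k$, or if $\mathbf u$ is a sequence in $\mathcal K$ with path-length at most $1$ on $H$, then $\sum_{t\in H}\big(F_t(\mathbf y^k(t))-F_t(\mathbf u(t))\big)\le O(\lambda^2V_k)$.*

Fix a learner $i$, and put $\ell_k(t)=F_t(\tilde{\mathbf y}^k(t))$.

**Lemma 4** *There is a fixed $\Gamma=O(\lambda^3)$ such that, on the event of Lemma 3, the following quantities are at most $\Gamma V_k$ whenever $t_1\le t_2$ lie in one level-$k$ epoch:*

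*(i) $\big|\sum_{t=t_1}^{t_2-1}(\ell_l(t)-\hat\ell_{k,l}(t))\big|$, for $l\ge k$;*

*(ii) $\sum_{t=t_1}^{t_2}(\ell_k(t)-\ell_l(t))$, for $l>k$;*

*(iii) $\sum_{t=t_1}^{t_2}(\ell_k(t)-F_t(\mathbf u(t)))$, for $\mathbf u$ with path-length at most $1$ on $[t_1,t_2]$.*

Choose $c_0$ so that $Z_k\ge4\lambda^2\Gamma V_k$ and $Z_k\ge2$, and assume both events. Define $m_\kappa=\ell_\kappa$ and $m_k=(1-\beta_k)m_{k+1}+\beta_k\ell_k$. Then $m_{k+1}=\sum_{l>k}\theta_{k,l}\ell_l$, and convexity gives $F_t(\mathbf x_i(t))\le m_0(t)$. For $k<\kappa$, the *advantage* of level $k$ on a set of rounds is the sum of $m_{k+1}-\ell_k$ over that set.

**Step 1: slower stakes change rarely.** A level-$l$ epoch with $l>k$ that begins inside a level-$k$ epoch lasts at least until the end of that epoch. Indeed, a $k$-calm interval is $l$-calm, and the other conditions in (4) are weaker for $l$. So $\beta_l$ changes at most $2\kappa+1$ times during a level-$k$ epoch.

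The epoch therefore splits into at most $2\lambda^2$ pieces on which $\theta_{k,\cdot}$ is constant. Applying Lemma 4 to each piece gives two facts.

* (a) On every subinterval of the epoch, the advantage is at least $-Z_k$.
* (b) The score is within $Z_k$ of the advantage on the rounds that it has accumulated.

Divide the epoch into *phases* of constant $\beta_k$. By (b), a phase that ends with a doubling has advantage at least $2Z_k$. If $\beta_k<1$ in a phase, each prefix of it has advantage at most $3Z_k+Z_k+2\le5Z_k$. By (a), each subinterval of such a phase has advantage at most $6Z_k$.

**Step 2: a level does little harm.** We have $m_{k+1}-m_k=\beta_k(m_{k+1}-\ell_k)$. Consider the sum of this gain over a whole epoch $E$.

If there is no doubling, the sum is at least $-2|E|/T$. Otherwise, let $\beta$ be the final stake. The last phase loses at most $\beta Z_k$, the previous phase gains at least $(\beta/2)\cdot2Z_k$, and all earlier phases gain. So the sum is nonnegative.

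On part of an epoch, (a) bounds the loss by $2Z_k$, because the stakes of the phases sum to at most $2$. Any interval meets at most two epochs only partially. Hence, on any interval,

$$\sum_t\big(m_k(t)-m_{k+1}(t)\big)\le2+4Z_k\le5Z_k,\qquad\text{and so}\qquad\sum_t\big(m_0(t)-m_k(t)\big)\le5Z_k.\tag{6}$$

The second inequality sums the first over the levels below $k$, and holds for all $k\le\kappa$.

**Step 3: a level follows its expert.** For $k<\kappa$ we have $m_k-\ell_k=(1-\beta_k)(m_{k+1}-\ell_k)$, and an epoch has at most $\kappa$ phases with $\beta_k<1$. For $k=\kappa$ the difference is zero. Let $\mathbf u$ have path-length at most $1$ on a subinterval of a level-$k$ epoch. Step 1 and Lemma 4(iii) give, on that subinterval,

$$\sum_t\big(m_k(t)-F_t(\mathbf u(t))\big)\le6\kappa Z_k+\Gamma V_k=O(\lambda^6V_k).\tag{7}$$

**Step 4: choosing the level.** Fix $I=[s,q]$ and $\mathbf u$ with path-length at most $1$ on $I$. Put

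$$X=A_i(I)+\sum_{a:B_a\subseteq I}w_a^2,$$

and let $V=2^k$ be the smallest power of two with $V^2>2X$. If $k>\kappa$, the normalized regret is at most $2T\le2V$. So assume $k\le\kappa$.

Suppose a summand of $A_i(I)$ equals $m$. Ages grow by at most one per round, so that summand and the $m-1$ before it total at least $m^2/2$. Hence every summand is below $V$. For $t\in[s+V,q]$, the summand therefore equals $\Delta_i(t)$, and $\sigma_i(t)\ge s$.

It follows that a level-$k$ epoch beginning in $[s+V,q]$ can be ended within $I$ only by the first condition in (4). Each such ending uses an increase of at least $V^2$ in $C_k$, over disjoint sets of rounds of $I$.

At most one $a\in I$ of each size has $B_a\not\subseteq I$. So $C_k$ increases by at most $X+\lambda V^2$ on $I$, and at most $\lambda+3$ level-$k$ epochs meet $[s+V,q]$.

Bound the regret of the first $V$ rounds by $2V$, and apply (6) and (7) to the remaining rounds. The normalized regret is $O(\lambda^7V)=O(\lambda^7\sqrt X)$. Lemma 2 and rescaling finish the proof. ∎

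## Appendix D. Proof of Lemma 2

Let $\mu_a=\mathbb E w_a$, and let $Y_c=w_c\mathbf 1\{c\text{ is unanswered}\}$. Then $w_a=1+\sum_cY_c$, where the sum is over the children of $a$. These $Y_c$ are independent, because $Y_c$ depends only on the coins of the rounds in $B_c$.

By induction and step 5 of Algorithm 2, every learner $j$ satisfies

$$\mathbb E\big[w_a\mathbf 1\{a\text{ is addressed to }j\}\big]\le\frac1n+\sum_c\frac{h(c)}n=\frac{h(a)}n.$$

Thus $\mathbb EY_c\le h(c)p_c$. By Cauchy–Schwarz, $\mu_a^2\le\lambda(1+\sum_ch(c)^2p_c^2)$, and so

$$\sum_{a:B_a\subseteq I}\mu_a^2\le\lambda\big(|I|+U(I)\big).\tag{8}$$

For concentration, put $v_a=\sum_{a'\in B_a}\mu_{a'}^2$. Fix $a_0$, let $\zeta=1/(4\sqrt{\lambda v_{a_0}})$, and define $\psi(x)=e^x-1-x$. We claim that every $a\in B_{a_0}$ satisfies

$$\mathbb E\psi(\zeta w_a)\le2(1+1/\lambda)^{\log_2h(a)}\zeta^2v_a,\qquad\mathbb Ee^{\zeta w_a}\le e.$$

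Assume the claim for the children of $a$, and let $y=\sum_c\mathbb E\psi(\zeta w_c)$. Then

$$y\le2(1+1/\lambda)^{\log_2h(a)-1}\zeta^2(v_a-\mu_a^2)\le\frac3{8\lambda}.$$

Since $\psi$ increases on $[0,\infty)$, we have $\mathbb Ee^{\zeta Y_c}\le1+\zeta\mathbb EY_c+\mathbb E\psi(\zeta w_c)$. Independence gives $\mathbb Ee^{\zeta w_a}\le e^{\zeta\mu_a+y}$, and the exponent is at most $1$. Using $e^x\le1+x+x^2$ on $[0,1]$,

$$\mathbb E\psi(\zeta w_a)\le y+(\zeta\mu_a+y)^2\le(1+1/\lambda)y+2\zeta^2\mu_a^2.$$

This proves the claim.

By Markov's inequality and a union bound, $w_a^2=O(\lambda^3)v_a$ for all $a$, with probability at least $1-1/(4nT)$. Each round lies in at most $\lambda$ blocks $B_a$. Summing over $B_a\subseteq I$ and applying (8) proves the lemma. ∎

## Appendix E. Proof of Lemma 3

Fix $k$ and $H=(s,q]$. Write $V=V_k$ and $\mathcal A=\bigcup_{t\in H}\mathcal A_t^k$.

**Sampling.** Let $\phi(t,j)\in[-1,1]$ be determined by the coins of the rounds before $t$. Write $\phi_a$ for its value at the label of request $a$, and put $\bar\phi(t)=\frac1n\sum_j\phi(t,j)$. Define

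$$\xi_a=w_a\phi_a-\bar\phi(a)-\sum_{\text{unanswered children }c\text{ of }a}w_c\phi_c.$$

Given the earlier coins, $w_a$ is determined, and $\xi_a$ has mean zero and a range of length at most $2w_a$. Stop summing the $\xi_a$ over $H$ just before $\sum w_a^2$ reaches $V^2$. By the Azuma–Hoeffding argument, the stopped sum exceeds $xV$ in absolute value with probability at most $2e^{-x^2/2}$. If $H$ is calm, no stopping occurs.

The sum $\sum_{a\in H}\xi_a$ telescopes to $\sum_{c\in\mathcal A}w_c\phi_c-\sum_{t\in H}\bar\phi(t)$, apart from three kinds of terms:

* requests opened in $H$ and still open after round $q$;
* members of $\mathcal A$ opened before $H$;
* unanswered requests opened before $H$ and closed in $H$.

There are at most $2\lambda$ such requests. If $H$ is calm, each has weight at most $V$; for the last kind, use $w_c\le w_{c^+}$. Taking $x$ to be a large constant times $\sqrt\lambda$, we obtain

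$$\Big|\sum_{t\in H}\bar\phi(t)-\sum_{c\in\mathcal A}w_c\phi_c\Big|=O(\lambda V).\tag{9}$$

Let $\mathbf u^H$ minimize $\sum_{t\in H}F_t(\mathbf u(t))$ among sequences with path-length at most $1$. This sequence is deterministic. Apply (9) to $\phi(t,j)=f_{t,j}(\mathbf y^l(t))$ for each $l$, and to $\phi(t,j)=f_{t,j}(\mathbf u^H(t))$, extended by zero outside $H$. A union bound over the $O(T^2\lambda^2)$ choices of $H$, $k$ and $\phi$ gives the stated probability and proves (i).

**Optimization.** For (ii), it suffices to treat $\mathbf u=\mathbf y^l$ and $\mathbf u=\mathbf u^H$. Put $\mathbf v_t=(\mathbf 0,\mathbf e_l)$ in the first case and $\mathbf v_t=(\mathbf u^H(t),\mathbf 0)$ in the second. Then $L_t^k\mathbf v_t=\mathbf u(t)$, and $\mathbf v$ has path-length at most $1$. We now drop the superscript $k$.

The optimality condition of (3) gives

$$\langle\mathbf g_t,\omega_t-\mathbf v_t\rangle\le\frac V2\sum_{r:\,2^r\mid t}\Big(\|\omega_{t-2^r}-\mathbf v_t\|^2-\|\omega_t-\mathbf v_t\|^2-\|\omega_t-\omega_{t-2^r}\|^2\Big).$$

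For each $r$, sum over the multiples of $2^r$ in $H$. The first two terms telescope to at most $8$, since the diameter is at most $2$ and the path-length is at most $1$. With $\delta_a=\|\omega_{a^+}-\omega_a\|$, this yields

$$\sum_{c\in\mathcal A}w_c\langle\gamma_c,\omega_{c^+}-\mathbf v_{c^+}\rangle\le4\lambda V-\frac V2\sum_{a:\,a^+\in H}\delta_a^2.\tag{10}$$

For $c\in\mathcal A$ with label $(r,j)$, let $d_c=f_{r,j}(\mathbf y^k(r))-f_{r,j}(\mathbf u(r))$, with the zero extension above if $\mathbf u=\mathbf u^H$. By (9), it remains to show that $\sum_{c\in\mathcal A}w_cd_c\le O(\lambda^2V)$.

If $B_c\not\subseteq H$, then $B_c\cup W_c$ contains both $s$ and $s+1$. At most one $c$ of each size has this property. For such $c$, we use $w_c\le V$ and

$$d_c\le\langle\gamma_c,\omega_{c^+}-\mathbf v_{c^+}\rangle+2+2\sqrt\lambda.$$

If $B_c\subseteq H$, the label was passed along a chain $\mathcal P_c=(r,r^+,\dots,c)$ of at most $\lambda$ requests. All of these open and close in $H$, and only the last is answered. In particular, different chains are disjoint. Put $\delta'_a=\|\mathbf v_{a^+}-\mathbf v_a\|$. Convexity gives

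$$d_c\le\langle\gamma_c,\omega_r-\mathbf v_r\rangle\le\langle\gamma_c,\omega_{c^+}-\mathbf v_{c^+}\rangle+\sqrt\lambda\sum_{a\in\mathcal P_c}(\delta_a+\delta'_a).$$

Multiply by $w_c$, and use

$$\sqrt\lambda\,w_c(\delta_a+\delta_a')\le\frac{\lambda w_c^2}V+\frac V2\big(\delta_a^2+\delta_a'^2\big).$$

Over all chains, the first terms total at most $\lambda^2V$, by calmness. The terms $\frac V2\delta_a^2$ are cancelled by (10). Windows of one size are disjoint and $\mathbf v$ has path-length at most $1$, so $\sum_a\delta_a'^2\le\lambda$. Adding these bounds proves (ii). ∎

## Appendix F. Proof of Lemma 4

Let $E=[s,q]$ be the epoch and $V=V_k$. The claim is trivial if $s=q$. Otherwise (4) holds with $t=q$, so $H=(\sigma_i(s),\sigma_i(q)]$ is $k$-calm. We first show that

$$\sum_{t\in E\cap H}\|\tilde{\mathbf y}^l(t)-\mathbf y^l(t)\|=O(\lambda^3V)\qquad\text{for all }l\ge k.\tag{11}$$

Put $\bar w_c=\min\{w_c,V\}$. For $t\in E\cap H$, let $J_t$ be the sum of $\bar w_c$ over the requests closed in $(\sigma_i(t),t]$.

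The update (3) at level $l$ projects the average of its anchors, shifted by a vector of norm at most $\|\mathbf g^l_t\|/V_l$. Projection is nonexpansive. Moreover, $w_c\le V_l$ implies $w_c/V_l\le\bar w_c/V$ for $l\ge k$. Hence the learner's copy of $\omega_t^l$ differs from the server's by at most $\sqrt\lambda J_t/V$. By (2),

$$\|\tilde{\mathbf y}^l(t)-\mathbf y^l(t)\|\le\frac{\lambda J_t}V+\max_{l'>l}\|\tilde{\mathbf y}^{l'}(t)-\mathbf y^{l'}(t)\|,$$

where an empty maximum is zero. By downward induction on $l$, this is at most $\lambda^2J_t/V$.

To bound $\sum_tJ_t$, fix a size $h$. Requests of this size have weight at most $h$ and close $2h$ rounds apart. Among those counted in $J_t$, all but the latest therefore contribute at most $\Delta_i(t)$ in total.

Let $n_c$ be the number of rounds $t\in E\cap H$ in which $c$ is the latest one. In such a round, $\Delta_i(t)\ge t-c^++1\ge1$, so the ages in these rounds sum to at least $n_c^2/2$. By (4), $\sum_cn_c^2\le2V^2$ for each size.

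All these requests close in $H$, and at most $\lambda$ of them were opened before $H$. Hence $\sum_c\bar w_c^2\le(\lambda+1)V^2$. By Cauchy–Schwarz,

$$\sum_{t\in E\cap H}J_t\le\lambda V^2+\sum_c\bar w_cn_c=O(\lambda V^2),$$

which proves (11).

For (i), the estimates sum to $\Lambda_{k,l}(\sigma_i(t_2))-\Lambda_{k,l}(\sigma_i(t_1))$. The calm interval $(\sigma_i(t_1),\sigma_i(t_2)]$ differs from $[t_1,t_2-1]$ in at most $2V$ rounds. Apply Lemma 3(i) and (11).

For (ii) and (iii), apply Lemma 3(ii) and (11) to the calm, possibly empty, interval $[t_1,\sigma_i(t_2)]$. At most $V$ rounds of $[t_1,t_2]$ remain, and each costs at most $2$. ∎

## Appendix G. Proof of Theorem 3

Condition on seats and permutations for which Theorem 1 holds. The schedule is then fixed and independent of the server's coins, so Theorem 2 applies. Substituting the bounds on $U$ and $A_i$ gives the first inequality.

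Now take any comparator with path-length at most $P$ on $I$. Cut $I$ greedily into maximal intervals on which the path-length is at most $D$. Each cut uses more than $D$ of the budget, counting the move across the cut. So there are at most $1+\lfloor P/D\rfloor$ intervals $I_z$.

The triangle inequality in $\ell_2$ gives $\sqrt{\bar Q(I_z)}\le\frac1n\sum_j\sqrt{Q_j(I_z)}$. Summing the first inequality over the $I_z$ proves the second. ∎

## Appendix H. Proof of Theorem 4

**Lower bound.** We adapt the block construction of Weinberger and Ordentlich (2002) and Wan et al. (2024). Choose $\mathbf u,\mathbf u'\in\mathcal K$ at distance $D$, and let $\mathbf e=(\mathbf u-\mathbf u')/D$.

Fix an interval $I'$ and a power of two $h$. For each dyadic $B\subseteq I'$ of length $h$, draw an independent uniform sign $\chi_B$. Throughout $B$, give the loss $\chi_BG\langle\mathbf e,\mathbf x\rangle$ to every learner that does not reach $i$ in $B$. All other losses in $I'$ are zero.

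The decisions of $i$ during $B$ are independent of $\chi_B$, so its expected loss is zero. By Khintchine's inequality, its expected regret against the better of $\mathbf u$ and $\mathbf u'$ is

$$\frac{nGD}2\,\mathbb E\Big|\sum_B\chi_B|B|\varepsilon_i(B)\Big|\ge\frac{nGD}{\sqrt8}\Big(\sum_B|B|^2\varepsilon_i(B)^2\Big)^{1/2}.$$

Alternatively, give all learners the same loss, with a fresh sign in each round. This yields expected regret at least $nGD\sqrt{|I'|/8}$.

The quantity $Q_i(I')$ is the sum of at most $\kappa+2$ of the terms under these square roots. So one of the constructions forces expected regret at least $nGD\sqrt{Q_i(I')/(8(\kappa+2))}$.

Use such constructions independently on the intervals of a maximizing partition in (1). The resulting comparator switches at most $\lfloor P/D\rfloor$ times, so its path-length is at most $P$. This proves the lower bound.

**Upper bound.** Let all learners forward every loss function they know, and let learner $i$ run Algorithm 2 itself at the end of each round. It treats request $a$ as answered exactly when the addressee reaches $i$ in $W_a$, in which case it has the required function.

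This is a schedule with $p_a\le\varepsilon_i(W_a)$ and $\Delta_i(t)=1$. Thus $A_i(I')=|I'|$ and $|I'|+U(I')\le Q_i(I')$ for every interval $I'$. Theorem 2 and the cutting argument of Appendix G give regret $O(\lambda^{10})\,nGD\,\Psi_i(I,P)$. The failure event adds at most $GD$ in expectation. ∎
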